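# Dynamic transfer learning across sudden shifts: minimax rates for large-margin linear classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dynamic transfer learning, labels from a source task must be carried through a sequence of unlabeled tasks. Existing guarantees become vacuous once a necessary step exceeds the margin of the classifier. We study how many target labels are needed to recover from such sudden shifts. We assume that each task lies in the unit ball of $\mathbb R^d$ and has its own linear separator with margin $\gamma$, that class proportions are fixed, and that polynomially many source and unlabeled examples are available. With $n$ labels on the newest of $N$ target tasks, a sudden shift of class-conditional Wasserstein size $\Delta\ge\gamma$ adds only
$$O\!\left(\Big(\frac{\Delta^2\log(2dnN)}{\gamma^2 n}\Big)^{1/3}\right)$$
to the error, and gradual evolution adds no such term. The number of labels is thus logarithmic in the dimension, without any sparsity assumption. One learner attains the sum of these terms along the best schedule of task pairs, without knowing the times or sizes of the shifts. It runs in exponential time. We prove a lower bound that matches up to a constant when $n^2\le d\le1/(2\gamma^2)$, $N$ is polynomial in $d$, and distinct sudden shifts are at least $8\sqrt d$ gradual steps apart.

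**KEYWORDS:** transfer learning, sudden distribution shift, task scheduler, label complexity, minimax rate

## 1. Introduction

Unlabeled intermediate tasks can carry a classifier from a source task to a distant target task, provided that each step moves the data by less than the margin (Kumar et al., 2020). Wu and He (2022) pointed out that real task sequences also contain sudden shifts. They proposed to schedule transfer over all *meta-pairs* of time stamps, so that a bad consecutive pair can be avoided.

This leaves open the case in which a sudden shift cannot be avoided. Some target labels are then necessary, and the question is whether the earlier tasks still reduce their number. Discrepancy bounds give no answer, because one shift larger than the margin makes them vacuous. Starting again costs on the order of $\min\{d,\gamma^{-2}\}$ labels. Fine-tuning on labels alone can cost as much, since moving every point by $2\gamma$ can change the separator in $d-1$ independent ways (Section 4.2).

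In this paper, we show that unlabeled data removes almost all of this freedom. At accuracy $\varepsilon$, the large-margin labelings that are compatible with a shift of size $\Delta$ can be described by about $(\Delta/\gamma\varepsilon)^2\log d$ bits. The size of the shift takes the place of the radius of the data in the classical margin bound. For linearly separable tasks with fixed class proportions, our contributions are the following.

- We derive an error bound that remains informative when shifts exceed the margin and $n\ll d$. It is a shortest-path distance over meta-pairs, in which a sudden shift has length $(\Delta/\gamma)^{2/3}$. To our knowledge, it is new even for one source and one target.
- We show that this distance determines the minimax error, including the logarithmic factor, in high dimension and for well-spaced sudden shifts. In that regime, no weighting of meta-pairs improves on the best single schedule by more than a constant.
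- We show that shuffling the time stamps of a gradual sequence costs error of order $N/n$, up to a logarithm, when $d$ and $1/\gamma$ are at least $N$.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the results, Section 5 describes the learner, and Section 6 concludes. The proofs follow in the Supplementary material.

## 2. Related work

### 2.1. Dynamic transfer learning

Kumar et al. (2020) introduced the margin model of gradual shift that we use. Their bound for self-training grows exponentially with the number of steps. Wang et al. (2022) and He et al. (2023) obtained bounds that are additive in the Wasserstein lengths of the steps. Wu and He (2022) replaced consecutive steps by weighted meta-pairs and tested their scheduler on partly shuffled sequences. Chen and Chao (2021) studied intermediate data without time stamps, and Ma et al. (2024) selected transfer paths in a graph of domains. These works do not determine the number of target labels needed after a sudden shift. Work on drifting halfspaces, such as Ma et al. (2026), uses labels throughout the sequence.

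### 2.2. Learning with few target labels

Ben-David et al. (2010) and Redko et al. (2017) combine source and target labels by trading a discrepancy term against the usual target complexity term. In the model of Hanneke and Kpotufe (2019), the minimax rate is essentially the better of the source-only and target-only rates. In our setting, both of those errors can be constant while the combination succeeds.

Our proofs use several known ideas. Building a cover from unlabeled data and selecting from it with labels goes back to Benedek and Itai (1991) and Balcan and Blum (2010). We construct surrogate distributions by multiplicative updates, as in Trevisan et al. (2009) and Hardt and Rothblum (2010). We also use the perceptron potential (Novikoff, 1962) and the prediction theorem of Haussler et al. (1994). The new ingredient is the bound on the size of the cover (Lemmas S2 and S3).

## 3. Preliminaries

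### 3.1. Notation

A task is a distribution of $(x,y)$, with $x$ in the Euclidean unit ball of $\mathbb R^d$ and $y\in\{-1,1\}$. The source task is $\mathcal D_0$, and the target tasks are $\mathcal D_1,\dots,\mathcal D_N$. Let $\epsilon_N(h)$ be the classification error of $h$ on $\mathcal D_N$. Let $h_w(x)=\operatorname{sign}\langle w,x\rangle$, with $\operatorname{sign}0=1$. The letter $C$ denotes absolute constants, and $\log$ is natural.

A task has **margin** $\gamma$ if some unit vector $w$ satisfies $y\langle w,x\rangle\ge\gamma$ almost surely. Different tasks may have unrelated separators.

The **size of the shift** between two tasks is
$$\Delta_{ij}=\inf\mathbb E\|x-x'\|,$$
where the infimum is over couplings of $(x,y)\sim\mathcal D_i$ and $(x',y')\sim\mathcal D_j$ with $y=y'$. It is infinite if the class proportions differ. The meta-pair $(i,j)$ is **gradual** if some such coupling has $\|x-x'\|\le\gamma/2$ almost surely.

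### 3.2. Problem definition

**Definition 3.1.** *(Dynamic Transfer Learning with Few Target Labels) The learner receives $m$ labeled source examples, $m$ unlabeled examples from each target task, and $n\ge1$ labeled examples from $\mathcal D_N$, all independent. It knows $\gamma$ and must output a classifier for $\mathcal D_N$.*

A **schedule** is a sequence of distinct time stamps $0=t_0,t_1,\dots,t_L=N$, not necessarily increasing. Put $\Lambda=\log(2dnN)/n$ and
$$
\operatorname{cost}(i,j)=
\begin{cases}
0, & (i,j)\text{ is gradual and }|i-j|=1,\\
\Lambda, & (i,j)\text{ is gradual and }|i-j|>1,\\
\Lambda+(\Delta_{ij}/\gamma)^{2/3}\Lambda^{1/3}, & \text{otherwise.}
\end{cases}
$$
The learner is not told these costs.

## 4. Theoretical analysis

### 4.1. Generalization error bound

Our first result shows that one learner competes with every schedule.

**Theorem 4.1.** *(Generalization Error Bound) Suppose that every task has margin $\gamma$. Let $\delta\in(0,1)$ and $m\ge(2dnN)^C\log^2(2/(\gamma\delta))$. With probability at least $1-\delta$, Algorithm 1 returns a linear classifier $h$ with*
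$$
\epsilon_N(h)\le C\left(\min_{\text{schedules}}\ \sum_{l=1}^{L}\operatorname{cost}(t_{l-1},t_l)+\frac{\log(2/\delta)}{n}\right). \tag{1}
$$
*The same holds if each margin condition, and the coupling condition of each gradual pair, fails with probability at most $\eta$. Here $\eta$, defined in Section 5, is of order $1/(dn^3N)$.*

For one shift of size $\Delta\ge\gamma$, error $\varepsilon$ is therefore reached with $\Delta^2/(\gamma^2\varepsilon^3)$ target labels, up to a logarithmic factor.

To show that (1) is optimal, we describe what is known about the tasks by a **relatedness graph** $G$ on $\{0,\dots,N\}$. It has two kinds of edges.

- A *gradual edge* joins consecutive time stamps and requires that pair to be gradual.
- A *sudden edge* $e$ joins any two time stamps $i,j$. It carries a number $\Delta_e\ge\gamma$ and requires $\Delta_{ij}\le\Delta_e$.

Define
$$
\operatorname{len}(G)=\min_{\text{paths from }0\text{ to }N}\ \sum_{\text{sudden edges }e\text{ on the path}}(\Delta_e/\gamma)^{2/3}.
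$$
Call $G$ **well spaced** if every path of gradual edges between endpoints of two different sudden edges has at least $8\sqrt d$ edges. A graph with only one sudden edge is always well spaced.

**Theorem 4.2.** *(Minimax Error) Let $d\ge C$ and $n^2\le d\le1/(2\gamma^2)$. Let $G$ be well spaced, with $0<\operatorname{len}(G)<\infty$. For every learner, some sequence of tasks with margin $\gamma$ satisfies the requirements of $G$ and gives*
$$
\mathbb E\,\epsilon_N(h)\ \ge\ \frac1C\min\left\{1,\ \operatorname{len}(G)\Big(\frac{\log d}{n}\Big)^{1/3}\right\}. \tag{2}
$$
*This holds even if the learner knows $G$, the source distribution and all input marginals. If $N\le d^{O(1)}$, Algorithm 1 attains (2) up to a constant factor, with polynomial $m$ and without knowing $G$.*

In this regime, $J$ unavoidable shifts of size $\Delta$ require $\Theta\big(J^3\Delta^2\log d/(\gamma^2\varepsilon^3)\big)$ labels for small error $\varepsilon$. Some spacing condition is necessary. If $J$ shifts follow each other immediately, a schedule can treat them as one shift of size $J\Delta$, which costs a factor $J^{2/3}$ in (1) rather than $J$.

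The middle case of the cost cannot be dropped either.

**Proposition 4.3.** *(Shuffled Time Stamps) Let $N\ge46$, $d\ge N$ and $\gamma\le1/N$. Consider tasks with margin $\gamma$ whose consecutive pairs all become gradual after an unknown reordering of $\mathcal D_1,\dots,\mathcal D_{N-1}$. Every learner has worst-case expected error at least $\min\{1,N/n\}/C$, for any $m$. Algorithm 1 has expected error at most $CN\Lambda$, with polynomial $m$.*

### 4.2. Connection to existing bounds

**Discrepancy bounds.** The bound of Wu and He (2022) contains weighted divergences and the error of the best hypothesis shared by all tasks. The Wasserstein bounds of Shen et al. (2018) and Wang et al. (2022) contain the shift multiplied by a Lipschitz constant, which is $1/\gamma$ for the ramp loss. These terms do not decrease with the sample size. Theorem 4.2 with $n=1$ shows that this is unavoidable without target labels, while Theorem 4.1 shows how quickly labels remove the error. Those bounds, like that of Kumar et al. (2020), tolerate more label noise than ours.

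**Supervised bounds.** Learning from the target labels alone has worst-case error of order $\min\{d,\gamma^{-2}\}/n$, up to logarithms. It is constant in the regime of Theorem 4.2, even if the target marginal is known.

**Fine-tuning.** The unlabeled data is also essential. Let $d\ge2$ and $\gamma\le1/(2\sqrt{d+3})$, and fix unknown random signs $b_1,\dots,b_{d-1}$. Draw $i\le d-1$ and $y$ uniformly. Let the source input be
$$2\gamma\sqrt{d-1}\,e_i+2\gamma y\,e_d,$$
and obtain the target input by adding $2\gamma b_ie_d$. Then $\Delta_{01}\le2\gamma$, and the target has margin $\gamma$ in the direction $e_d-\sum_ib_ie_i/\sqrt{d-1}$. Half of its mass has last coordinate zero and label $-b_i$. A learner that sees only the source and $n$ labeled target examples therefore has expected error at least $\frac14\big(1-\frac n{d-1}\big)$.

## 5. Methodology

The learner turns each schedule into a list of candidate classifiers without using target labels. It then uses the labels to select a schedule and a candidate. Set
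$$
\gamma_0=\tfrac34\gamma,\qquad k=224(d+1)n^2,\qquad q=\frac1{4k},\qquad \eta=\frac1{64knN}.
$$
Let $X$ be a $\gamma\eta$-net of the unit ball, contained in the ball, with $|X|\le(3/(\gamma\eta))^d$. We round all inputs to $X$ and take all weight vectors from $X$. Let $P_i$ be the rounded input marginal of task $i$.

For a distribution $p$ on $X$, let $p^w$ be the law of $(x,h_w(x))$ with $x\sim p$, and put
$$
\operatorname{dis}_p(w,v)=p(h_w\ne h_v),\qquad \operatorname{viol}_p(w)=p\big(|\langle w,x\rangle|<\gamma_0\big).
$$
For an integer $r\ge1$, let $W_r$ be the optimal transport distance for the ground metric
$$
\big((x,y),(x',y')\big)\mapsto
\begin{cases}\min\{\|x-x'\|/(r\gamma),\,1\},&y=y',\\ 1,&y\ne y'.\end{cases}
$$
It satisfies the triangle inequality, and $W_r(p^w,p^v)\le\operatorname{dis}_p(w,v)$.

The learner has three components.

**Surrogate marginals.** Estimating Wasserstein distances can require exponentially many examples, but we need only a one-sided guarantee. Lemma S1 constructs distributions $\hat P_0,\dots,\hat P_N$ on $X$ such that, for all $i,j$, all $w,v\in X$ and $1\le r\le n$,
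$$
\begin{gathered}
|\operatorname{dis}_{\hat P_i}(w,v)-\operatorname{dis}_{P_i}(w,v)|\le\eta,\qquad
|\operatorname{viol}_{\hat P_i}(w)-\operatorname{viol}_{P_i}(w)|\le\eta,\\
W_r(\hat P_i^w,\hat P_j^v)\le W_r(P_i^w,P_j^v)+\eta .
\end{gathered}\tag{3}
$$

**Candidate lists.** A *marked schedule* $\sigma$ gives each step $l$ a mark $r_l\in\{0,\dots,n\}$. Mark $0$ is a guess that the step is gradual. A step is *free* if it has mark $0$ and joins consecutive time stamps. The price of $\sigma$ is
$$K(\sigma)=\sum_{l\text{ not free}}\max\{1,r_l^2\}.$$
A chain $(w_0,\dots,w_L)\in X^{L+1}$ is *admissible* for $\sigma$ if:

1. the empirical source error of $h_{w_0}$ is at most $2\eta$;
2. $\operatorname{viol}_{\hat P_{t_l}}(w_l)\le2\eta$ for every $l$;
3. $\operatorname{dis}_{\hat P_{t_l}}(w_{l-1},w_l)\le4\eta$ whenever $r_l=0$;
4. $W_{r_l}\big(\hat P_{t_{l-1}}^{w_{l-1}},\hat P_{t_l}^{w_l}\big)\le r_l^2\Lambda+5\eta$ whenever $r_l\ge1$.

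The list $\mathcal L(\sigma)$ is a maximal set of endpoints $w_L$ of admissible chains whose pairwise disagreements under $\hat P_N$ exceed
$$\varepsilon(\sigma)=2/n+8K(\sigma)\Lambda .$$

**Selection.** Let $\hat\epsilon(w)$ be the error of $h_w$ on the $n$ rounded labeled target examples, and let $A=2(N+1)^2(n+1)+1$. The learner solves
$$
\min_{\sigma,\ w\in\mathcal L(\sigma)}\ \hat\epsilon(w)+\operatorname{pen}(\sigma),\qquad
\operatorname{pen}(\sigma)=\frac{\log|\mathcal L(\sigma)|+K(\sigma)\log(2A)}{n}. \tag{4}
$$

> **Algorithm 1. Scheduling with candidate lists.**
>
> **Input:** The samples of Definition 3.1, $\gamma$ and $\delta$.
>
> 1. Round the inputs and construct the surrogate marginals.
> 2. Compute $\mathcal L(\sigma)$ for every marked schedule $\sigma$.
> 3. Solve (4), taking an arbitrary $w$ if all lists are empty.
>
> **Output:** The classifier $h_w$.

The lists are short for the following reason. A perceptron argument extracts from any family of separators a large subfamily whose members nearly agree along each fixed short vector. For typical members $w,v$ of this subfamily, most points labeled $(+,-)$ are far from most points labeled $(-,+)$. Turning one labeling into the other then requires long transport. If both arise from the same task by a small shift, they must almost coincide.

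## 6. Conclusion

For large-margin linear tasks with enough unlabeled data, the number of labels needed after a sudden shift is governed by the ratio of the shift to the margin. The dimension enters only through a logarithm. In high dimension and for well-spaced shifts, the optimal schedule is a shortest path with lengths $(\Delta/\gamma)^{2/3}$.

These results are statistical. Algorithm 1 takes exponential time, the polynomial bound on $m$ is not optimized, and we report no experiments. We do not know whether a similar bound holds when a constant fraction of the data violates the margin.

## Supplementary material

We prove Theorem 4.1 in the version that allows failure probability $\eta$. After rounding, the assumptions have two consequences.

- Each task $i$ has a vector $w_i^*\in X$ with $y\langle w_i^*,x\rangle\ge\gamma-2\gamma\eta\ge\gamma_0$, except with probability $\eta$.
- Each gradual pair has a coupling with $y=y'$ and $\|x-x'\|\le\gamma/2+2\gamma\eta<\gamma_0$, except with probability $\eta$.

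### S1. Surrogate marginals

**Lemma S1.** *With $m$ as in Theorem 4.1, the source and unlabeled inputs suffice to construct distributions satisfying (3), with probability at least $1-\delta/4$.*

*Proof.* Write $pf=\mathbb E_{x\sim p}f(x)$. Consider the following functionals of $p=(p_0,\dots,p_N)$:
$$\pm\operatorname{dis}_{p_i}(w,v),\qquad \pm\operatorname{viol}_{p_i}(w),\qquad W_r(p_i^w,p_j^v).$$
There are at most $CN^2n|X|^2$ of them. Each has the form
$$\Phi(p)=\max_{(f,g)\in\mathcal G_\Phi}(p_if+p_jg),$$
where $\mathcal G_\Phi$ is a compact set of pairs of functions $X\to[-1,1]$. For $W_r$ this is Kantorovich–Rubinstein duality, since the ground metric is at most $1$. The other functionals are linear. It suffices to achieve $\Phi(\hat P)\le\Phi(P)+\eta$ for every $\Phi$.

Start with every $\hat P_i$ uniform. In each round, choose a maximizing pair for every $\Phi$ at the current $\hat P$. Use fresh examples to estimate the true mean of each chosen function within $\eta/8$.

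If every estimate is within $\eta/4$ of the corresponding surrogate mean, stop. For the chosen maximizers we then have
$$\Phi(\hat P)=\hat P_if+\hat P_jg\le P_if+P_jg+3\eta/4\le\Phi(P)+\eta .$$

Otherwise, we have found $i$ and $f$ with $|P_if-\hat P_if|\ge\eta/8$, and we know the sign of this difference. Let $\beta=\pm\eta/8$ have that sign. Replace $\hat P_i$ by the distribution proportional to $\hat P_ie^{\beta f}$. By Hoeffding's lemma, $\mathrm{KL}(P_i\|\hat P_i)$ changes by
$$-\beta P_if+\log\hat P_ie^{\beta f}\le-\beta(P_if-\hat P_if)+\beta^2/2\le-\eta^2/128 .$$
The divergences initially sum to at most $(N+1)\log|X|$. Hence there are at most $R=1+128(N+1)\eta^{-2}\log|X|$ rounds, and we cap the procedure at this number.

By Hoeffding's inequality and a union bound, $C\eta^{-2}\log(RNn|X|/\delta)$ examples per task and round make all estimates accurate with probability $1-\delta/4$. The total is at most $m$. ∎

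### S2. Flat families of separators

A distribution $\pi$ on $X$ is **$r$-flat around** $c\in\mathbb R^d$ if
$$\pi\big(|\langle w-c,u\rangle|>\gamma_0/2\big)\le q\qquad\text{for every }u\text{ with }\|u\|\le r\gamma .$$

**Lemma S2.** *Let $1\le r\le n$, and let $\pi$ be $r$-flat around a point $c$ with $\|c\|\le2$. Let $p$ be a distribution on $X$ with $\operatorname{viol}_p(w)\le2\eta$ for every $w$ in the support of $\pi$. Then, for independent $w,w'\sim\pi$,*
$$\mathbb E\operatorname{dis}_p(w,w')\le\mathbb E\,W_r(p^w,p^{w'})+1/n .$$

Flatness concerns fixed vectors $u$, whereas the optimal transport depends on $w$ and $w'$. We handle this by exchanging the roles of inputs and separators.

We use the following theorem of Haussler et al. (1994). For a binary class of VC dimension at most $V$, there is a prediction rule, possibly randomized, with this property. For every function in the class and every distribution, the rule trained on $k$ i.i.d. labeled points errs on an independent point with probability at most $V/(k+1)$.

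*Proof.* **Step 1: a stable predictor.** For $x\in\mathbb R^d$ and $t\in\mathbb R$, define
$$g_{x,t}(v)=\operatorname{sign}(\langle v,x\rangle+t).$$
These functions of $v$ form a class of VC dimension $d+1$. Train the rule on $v_1,\dots,v_k\sim\pi$, labeled by $g_{x,t}$. Let $H_w(x,t)\in[-1,1]$ be its expected prediction at $w$.

Two functions that agree on the training points give the same prediction. Therefore, for every $w$,
$$|H_w(x,t)-H_w(x',t')|\le2k\,\pi(g_{x,t}\ne g_{x',t'}). \tag{5}$$
If $g_{x,t}(w)H_w(x,t)\le1/2$, the rule errs at $w$ with probability at least $1/4$. Markov's inequality thus gives, for each fixed $(x,t)$,
$$\pi\big(g_{x,t}(w)H_w(x,t)\le\tfrac12\big)\le4(d+1)/k. \tag{6}$$

**Step 2: regular points.** Let $\mathcal T$ be the set of integer multiples of $\gamma_0/2$ in $[-2r\gamma,0]$. It has at most $7r$ elements. Call $x$ *regular for $w$* if

- $g_{x,t}(w)H_w(x,t)>1/2$ for all $t\in\mathcal T$, and
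- $\pi\{v:|\langle v,x\rangle|<\gamma_0\}\le q$.

Draw $x\sim p$ and $w\sim\pi$ independently. By (6) and Markov's inequality,
$$\Pr(x\text{ is not regular for }w)\le\frac{28r(d+1)}k+\frac{2\eta}q\le\frac1{4n}. \tag{7}$$

**Step 3: nearby regular points are ordered by $c$.** Suppose that $a$ and $b$ are regular for $w$, that $\|a-b\|\le r\gamma$, and that $h_w(a)=1$ and $h_w(b)=-1$. We claim that $\langle c,a-b\rangle>0$.

Suppose not. Since $\|c\|\le2$, some $t\in\mathcal T$ satisfies $|t-\langle c,a-b\rangle|<\gamma_0/2$. By regularity of $a$ and flatness, all $v$ outside a set of $\pi$-measure $2q$ satisfy
$$|\langle v,a\rangle|\ge\gamma_0\qquad\text{and}\qquad|\langle v-c,a-b\rangle|\le\gamma_0/2 .$$
For these $v$ we have $|\langle v,b\rangle+t-\langle v,a\rangle|<\gamma_0$, so $g_{b,t}(v)=g_{a,0}(v)$. By (5),
$$|H_w(a,0)-H_w(b,t)|\le4kq=1 .$$
On the other hand, $g_{a,0}(w)=1$, and $g_{b,t}(w)=-1$ because $t\le0$. Regularity gives $H_w(a,0)>1/2$ and $H_w(b,t)<-1/2$. This contradiction proves the claim.

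**Step 4: a lower bound on transport.** Fix $w,w'$. Among the points of $X$ that are regular for both, let $U$ consist of those with $(h_w,h_{w'})=(1,-1)$. Let $U'$ consist of those with $(h_w,h_{w'})=(-1,1)$.

If $a\in U$ and $b\in U'$ were within distance $r\gamma$, Step 3 for $w$ would give $\langle c,a-b\rangle>0$, and Step 3 for $w'$ would give $\langle c,b-a\rangle>0$. Hence all such pairs are more than $r\gamma$ apart.

Let
$$f(x)=\max\{-1,\ 1-2\operatorname{dist}(x,U)/(r\gamma)\},$$
with $f\equiv-1$ if $U$ is empty. Then $f=1$ on $U$ and $f=-1$ on $U'$. The function $(x,y)\mapsto yf(x)/2$ is $1$-Lipschitz for the ground metric of $W_r$. Consequently,
$$
\begin{aligned}
W_r(p^w,p^{w'})&\ge\mathbb E_p\Big[f\cdot\frac{h_w-h_{w'}}2\Big]\\
&\ge\operatorname{dis}_p(w,w')-2\,p(x\text{ is not regular for }w\text{ or not regular for }w').
\end{aligned}
$$
Averaging over $w,w'$ and using (7) proves the lemma. ∎

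### S3. The size of the lists

Let $\mathcal E$ be the event that (3) holds and that every $w\in X$ has empirical source error within $\eta$ of its error on the rounded source task. By Lemma S1 and Hoeffding's inequality, $\Pr(\mathcal E)\ge1-\delta/2$.

**Lemma S3.** *On $\mathcal E$, let $\sigma$ be a marked schedule in which every step with mark $0$ is gradual. Then $|\mathcal L(\sigma)|\le(8k)^{8K(\sigma)}$.*

*Proof.* Assume that the list is nonempty. Choose one admissible chain ending at each of its members, and let $S$ be the set of these chains.

**Step 1: pass to a flat subset.** For each step $l$ with $r_l\ge1$, start with the center $c_l=0$ and put $\theta_l=3/(8r_l)$.

Suppose that, for some such $l$, the law of $w_l$ under a uniform chain from $S$ is not $r_l$-flat around $c_l$. Then there is a unit vector $e$ such that more than a fraction $q/2=1/(8k)$ of the chains satisfy $\langle w_l-c_l,e\rangle>\theta_l$. Keep only those chains, and replace $c_l$ by $c_l+\theta_le$. Each remaining chain satisfies
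$$\|w_l-(c_l+\theta_le)\|^2\le\|w_l-c_l\|^2-\theta_l^2 .$$

Repeat this while possible. The squared distances start at most $1$, and $S$ stays nonempty. So index $l$ is used at most $\theta_l^{-2}\le8r_l^2$ times, and $\|c_l\|\le2$ throughout. At termination all these laws are flat simultaneously, and
$$|S|\ge|\mathcal L(\sigma)|\,(8k)^{-8K(\sigma)} .$$
It remains to prove that $|S|=1$.

**Step 2: propagate the disagreement.** Draw two independent uniform chains $(w_l)$ and $(v_l)$ from $S$. Put
$$E_l=\mathbb E\operatorname{dis}_{\hat P_{t_l}}(w_l,v_l).$$
Both $w_0$ and $v_0$ have source error at most $3\eta$, so $E_0\le7\eta$. Now consider step $l$, and write $i=t_{l-1}$ and $j=t_l$.

*Case $r_l=0$.* Under $P_i$, each of $w_{l-1},v_{l-1}$ violates the margin with probability at most $3\eta$. A displacement smaller than $\gamma_0$ cannot change its prediction at any other point. The gradual coupling therefore gives
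$$\operatorname{dis}_{P_j}(w_{l-1},v_{l-1})\le\operatorname{dis}_{P_i}(w_{l-1},v_{l-1})+7\eta .$$
Passing to the surrogates costs $2\eta$, and condition 3 for the two chains costs $8\eta$. Thus $E_l\le E_{l-1}+17\eta$.

*Case $r_l=r\ge1$.* By the triangle inequality and condition 4,
$$W_r(\hat P_j^{w_l},\hat P_j^{v_l})\le2(r^2\Lambda+5\eta)+\operatorname{dis}_{\hat P_i}(w_{l-1},v_{l-1}).$$
Apply Lemma S2 with $p=\hat P_j$, and use $1/n\le2\Lambda$. This gives
$$E_l\le E_{l-1}+4r^2\Lambda+10\eta .$$

In both cases the coefficient of $E_{l-1}$ is one, so the errors add. Since $L\le N$,
$$E_L\le24N\eta+4K(\sigma)\Lambda\le\varepsilon(\sigma)/2 .$$
If $|S|\ge2$, the two chains are distinct with probability at least $1/2$. Their endpoints then disagree by more than $\varepsilon(\sigma)$, which gives $E_L>\varepsilon(\sigma)/2$. Hence $|S|=1$. ∎

### S4. Proof of Theorem 4.1

Work on $\mathcal E$. Fix a schedule of minimum total cost $\Gamma$. We may assume that $\Gamma<1$.

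**A good candidate exists.** Give mark $0$ to the gradual steps of this schedule. Give every other step $(i,j)$ the mark
$$r=\max\Big\{1,\ \big\lceil(\Delta_{ij}/(\gamma\Lambda))^{1/3}\big\rceil\Big\}.$$
Then
$$\frac{\Delta_{ij}}{r\gamma}\le r^2\Lambda\le2\operatorname{cost}(i,j).$$
In particular $r^2<2/\Lambda<3n$, so $r\le n$. The resulting marked schedule $\sigma^*$ satisfies $K(\sigma^*)\Lambda\le2\Gamma$.

We check that the chain $(w^*_{t_l})$ is admissible. Conditions 1 and 2 follow from $\mathcal E$.

For a gradual step $(i,j)$, the vectors $w_i^*$ and $w_j^*$ have errors at most $2\eta$ and $\eta$ on the rounded task $j$. Together with (3), this gives condition 3.

For any other step, rounding adds at most $2\eta$ to the bound $\Delta_{ij}/(r\gamma)$ on $W_r$. Replacing the labels by those of $w_i^*$ and $w_j^*$ adds at most $2\eta$, and passing to the surrogates adds at most $\eta$. This gives condition 4.

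By maximality of the list, some $w^\circ\in\mathcal L(\sigma^*)$ disagrees with $w_N^*$ by at most $\varepsilon(\sigma^*)$ under $\hat P_N$. Write $\tilde\epsilon$ for the error on the rounded target task. Then, using Lemma S3 for the second inequality,
$$\tilde\epsilon(w^\circ)\le\varepsilon(\sigma^*)+2\eta\le16\Gamma+3/n,\qquad
\operatorname{pen}(\sigma^*)\le CK(\sigma^*)\Lambda\le C\Gamma. \tag{8}$$

**Selection finds a comparable candidate.** Time stamps in a schedule are distinct, so each run of free steps is monotone. A marked schedule is therefore determined by its non-free steps, their marks, and the direction of the run after each of them. At most $A^K$ marked schedules have price $K$, and hence
$$\sum_\sigma(2A)^{-K(\sigma)}\le2 .$$

The lists and $\mathcal E$ do not depend on the labeled target examples. For fixed $w$ and $z>0$, the multiplicative Chernoff bounds give, with probability at least $1-2e^{-z}$,
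$$\tilde\epsilon(w)\le2\hat\epsilon(w)+8z/n,\qquad\hat\epsilon(w)\le2\tilde\epsilon(w)+8z/n .$$
Apply this to every $\sigma$ and every $w\in\mathcal L(\sigma)$, with $z=n\operatorname{pen}(\sigma)+\log(8/\delta)$. The total failure probability is at most $\delta/2$. Comparing the minimizer $\hat w$ of (4) with $(\sigma^*,w^\circ)$ gives
$$\tilde\epsilon(\hat w)\le C\Big(\tilde\epsilon(w^\circ)+\operatorname{pen}(\sigma^*)+\frac{\log(8/\delta)}n\Big).$$
Finally, $\operatorname{viol}_{P_N}(\hat w)\le3\eta$, so undoing the rounding changes the error by at most $3\eta$. Now (8) proves (1). ∎

### S5. Proof of Theorem 4.2

**Upper bound.** Apply Theorem 4.1 to a shortest path of $G$, with $\delta=1/(2n)$. This path has at most $\operatorname{len}(G)$ sudden edges, and $\operatorname{len}(G)\ge1$. If $\Lambda\le1$, the expected error is therefore at most $C\operatorname{len}(G)\Lambda^{1/3}$. For $\Lambda>1$ this bound is trivial. Under the stated assumptions, $\Lambda=O(\log d/n)$.

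**Construction for the lower bound.** Set
$$
D=\lfloor d^{1/3}\rfloor,\qquad p=\min\Big\{\frac16,\frac{\log_2D}{4n}\Big\},\qquad
\beta=\tfrac12(2p)^{-2/3},\qquad M=\big\lfloor\min\{\beta\operatorname{len}(G),1/p\}\big\rfloor .
$$
Then $\beta\ge1$ and $M\ge1$. Since $n\le\sqrt d$ and $d\ge C$, we have $D\ge3$ and $(M+1)(D+1)\le d$.

Take disjoint blocks of $D+1$ coordinates, indexed by $g=0,\dots,M$. To draw an input, choose each block $g\ge1$ with probability $p$, and block $0$ with the remaining probability. Draw $\xi=(\xi_0,\dots,\xi_D)$ uniformly from $\{-1,1\}^{D+1}$. The input equals $s_g\xi$ on the chosen block and zero elsewhere. The scales $s_g$ depend on the task and are defined below.

Each block $g\ge1$ has a secret address $a_g$, drawn independently and uniformly from $\{1,\dots,D\}$. In a given task, a block is either *public*, with label $\xi_0$, or *hidden*, with label $\xi_{a_g}$. Let $\phi(i)$ be the distance from $0$ to $i$ in $G$, with the edge lengths that define $\operatorname{len}(G)$. In task $i$, the hidden blocks are those with
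$$1\le g\le\min\{M,\beta\phi(i)\}.$$
No block is hidden in the source, and all blocks $1,\dots,M$ are hidden in task $N$. No block changes its state along a gradual edge. The set $I_e$ of blocks that change state along a sudden edge $e$ satisfies
$$|I_e|\le\beta(\Delta_e/\gamma)^{2/3}+1\le2\beta(\Delta_e/\gamma)^{2/3}. \tag{9}$$

Put $\bar s=\gamma\sqrt{2(M+1)}$, $s(e)=\gamma\sqrt{2|I_e|}$ and $T=\lceil3\sqrt d\rceil$. Suppose that task $i$ is at distance $z<T$, along gradual edges, from the set of endpoints of a sudden edge $e$. This edge is unique, because $G$ is well spaced and $2T\le8\sqrt d$. In task $i$, give the blocks of $I_e$ the scale
$$s(e)+(\bar s-s(e))\,z/T .$$
In all other cases use the scale $\bar s$.

**The requirements hold.** Every input has norm at most $\bar s\sqrt{D+1}\le\gamma\sqrt{2d}\le1$.

Let $w$ have entry $\gamma/s_g$ at the label coordinate of each block $g$, and zero elsewhere. Then $y\langle w,x\rangle=\gamma$. The rescaled blocks contribute at most $1/2$ to $\|w\|^2$, and so do the others. Thus every task has margin $\gamma$.

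By the spacing condition, the two ends of a gradual edge cannot be assigned different sudden edges. Hence each scale changes by at most $\bar s/T$ along a gradual edge. Keeping $(g,\xi)$ fixed preserves the label and moves the input by at most $\gamma\sqrt{2d}/T\le\gamma/2$.

The two endpoints of a sudden edge $e$ have the same scales. Couple them by exchanging $\xi_0$ and $\xi_{a_g}$ in each block $g\in I_e$. This coupling preserves labels. Within such a block it moves the input by $2\sqrt2\,s(e)$ with probability $1/2$, and otherwise leaves it fixed. By (9), its expected cost is
$$\sqrt2\,s(e)\,p\,|I_e|=2\gamma p|I_e|^{3/2}\le2p(2\beta)^{3/2}\Delta_e=\Delta_e .$$

**The error is large.** The source distribution and all marginals are independent of the addresses. Given the data, $a_g$ is uniform on the addresses that are consistent with the labeled target examples in block $g$.

By Markov's inequality, with probability at least $1/2$ there are at most $2np\le\frac12\log_2D$ such examples. In that case, each of the $D-1$ wrong addresses is consistent with probability at least $D^{-1/2}$, independently. So at least one of them is consistent with probability at least $1/2$.

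Two different addresses give labels that disagree on half of the block. Whenever at least two addresses remain, every classifier therefore has posterior expected error at least $1/4$ on that block. Summing over blocks,
$$\mathbb E\,\epsilon_N(h)\ge\frac{Mp}{16}\ge\frac1{32}\min\{p\beta\operatorname{len}(G),\,1\}.$$
Since $p\beta=2^{-5/3}p^{1/3}$ and $\operatorname{len}(G)\ge1$, this implies (2) for some choice of the addresses. ∎

### S6. Proof of Proposition 4.3

For the upper bound, apply Theorem 4.1 to the true order, with $\delta=1/(2n)$. Each of its $N$ steps costs at most $\Lambda$.

For the lower bound, let $M=\lfloor(N-1)/45\rfloor$ and $p=\min\{1/M,1/(2n)\}$. Take $M$ orthogonal planes. Plane $g$ carries the two points
$$\pm s_g\big(\cos(j_g\pi/20),\ \sin(j_g\pi/20)\big),$$
with labels $\pm1$ and mass $p/2$ each. The remaining mass lies on a positively labeled point of norm $2\gamma$ in one further orthogonal direction. Let $b_1,\dots,b_M$ be independent uniform signs.

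The intermediate tasks form $M$ stages. In stage $g$, the scales are $s_{g'}=3\gamma(1+|g'-g|)$. The source has the scales of stage $1$ and all $j_g=0$. Stage $g$ first uses six tasks to move the scales linearly to their new values. Then, writing $b=b_g$, it uses 39 tasks in which $j_g$ takes the values
$$0,\quad -b,\dots,-9b,\quad -9b,\dots,-b,\quad 0,\quad b,b,2b,2b,\dots,9b,9b,\quad 10b .$$
Afterwards $j_g$ stays at $10b_g$. All tasks after the last stage, including task $N$, repeat the final one.

Every step moves points by at most $\gamma/2$, because $3\pi/20<1/2$. All norms are at most $3\gamma M\le1$. In every stage,
$$\frac14+\sum_{g'}\frac{\gamma^2}{s_{g'}^2}\le\frac14+\frac29\sum_{j\ge1}\frac1{j^2}<1,$$
and by convexity this also holds while the scales move. As in Section S5, every task therefore has margin $\gamma$.

The input marginal depends on $j_g$ only modulo $20$. Modulo $20$, neither the displayed multiset nor its last entry depends on $b$. Hence, for every choice of signs, the intermediate tasks can be presented in an order that gives one fixed sequence of marginals. The source distribution and the target marginal do not depend on the signs either.

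The data thus reveals $b_g$ only if a labeled target example falls in plane $g$. With probability at least $1-np\ge1/2$, none does. The two values of $b_g$ give opposite target labels on that plane, so the conditional expected error there is $1/2$. The total expected error is at least
$$\frac{Mp}4\ge\frac1C\min\{1,N/n\}.\qquad∎$$
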